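# Dorn's Converse Duality Theorem for Convex Polynomials over Subfields of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dorn's duality theorem is examined for convex polynomial programs whose data and solutions must lie in a subfield $K$ of the reals. The fields over which its converse part holds are determined. For strongly convex objectives and variables unrestricted in sign, they are exactly the large fields of Pop. Over every other field, the solution set of any system of cubic equations occurs as the feasible set of such a dual. Over the rationals quartic objectives suffice for this, so dual feasibility is equivalent to Hilbert's tenth problem over $\mathbb Q$.

**Contents**

1. Introduction
2. Notation
3. Convex Polynomials
4. Linear Programming and Two Classes of Fields
5. Programs over a Field and Their Duals
6. The Converse Theorem with a Nonsingular Hessian
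7. The Semi-Definite Case
8. Rational Programs
9. Remarks
10. Example

## 1. Introduction

Dorn [1] attached a dual to the problem of minimizing a convex function under linear constraints. He showed that a solution of the primal yields a solution of the dual. He proved the converse when the gradient has a differentiable inverse, and noted that this makes the result less general than his quadratic theorem [2]. He also tabulated four types of constraints. In Types I and III the variables are non-negative, and in Types II and IV they are free.

Dorn's argument is a reduction to linear programming duality. That theory, like the quadratic theorem, is valid over every subfield $K$ of the reals, so a dual feasible point is a lower bound that can be checked in exact arithmetic. In what follows it is determined how far the convex theorem shares this property when the objective is a polynomial. The direct part always holds. The fields over which the converse holds for all programs of a given class are as follows (Theorems 1–3).

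| Polynomial objective | Types I, III | Types II, IV |
|---|---|---|
| strongly convex | all fields | exactly the large fields |
| convex | exactly the fields with (R) | exactly the fields with (R) |

A field is *large* if every smooth curve with one point over it has infinitely many. Condition (R) says that a polynomial over $K$ with exactly one real root has that root in $K$. The field $\mathbb Q$ has neither property. Over $\mathbb Q$ it is shown further that dual feasibility encodes arbitrary Diophantine equations, and that Dorn's assumption is satisfied by no convex polynomial of degree above two.

Over the reals the positive statements are known. The converse with a nonsingular Hessian goes back to Hanson, Huard and Mangasarian (see [3]). For convex polynomials it follows from the attainment theorem of Belousov and Klatte [4]. Linear programming over ordered fields is classical [5], and Chih [6] found duality gaps over ordered rings without division. Bienstock, Del Pia and Hildebrand [7] proved it NP-hard to detect rational points satisfying linear constraints and one nonconvex cubic inequality. Slot, Steurer and Wiedmer [8] showed that convex polynomial programs can be solved approximately in polynomial time but may lack exact rational witnesses. The results of [7, 8] concern the primal problem. No earlier treatment of Dorn's dual over subfields is known to the writer.

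## 2. Notation

Vectors are columns, a prime denotes the transpose, and vector inequalities are read by components. The Hessian of $f$ at $u$ is $H(u)$.

Throughout, $K$ is a subfield of $\mathbb R$, and a *$K$-point* is a vector with components in $K$. A polynomial is *convex* if it is convex on $\mathbb R^n$. It is *strongly convex* if the eigenvalues of $H(u)$ have a positive lower bound independent of $u$. The gradient is then a diffeomorphism of $\mathbb R^n$, so Dorn's assumption holds over the reals.

## 3. Convex Polynomials

Two known facts will be needed. The first appears with an explicit constant in [9, Lemma 5].

**Lemma 1.** Let $f$ be a convex polynomial.

(i) There is $c>0$ such that, for all $x$ and $u$,
$$f(x)-f(u)-(x-u)'\nabla f(u)\ \ge\ c\,(x-u)'H(u)(x-u).\tag{3.1}$$

(ii) If $\nabla f(x_1)=\nabla f(x_2)$ and $z=x_2-x_1$, then $z'\nabla f$ is constant on $\mathbb R^n$. In particular, $\nabla f$ is one-to-one if $H$ is nonsingular at some point.

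*Proof.* (i) With $z=x-u$, the left member is $\int_0^1(1-t)q(t)\,dt$, where $q(t)=z'H(u+tz)z\ge0$. On polynomials of bounded degree, $\int_0^1(1-t)|q|\,dt$ is a norm. It therefore dominates a fixed multiple of $|q(0)|$.

(ii) The nondecreasing polynomial $z'\nabla f(x_1+tz)$ takes equal values at $t=0$ and $t=1$. Hence $f(x_1+tz)$ is affine in $t$. By (3.1) it majorizes the affine function $f(u)+(x_1+tz-u)'\nabla f(u)$ for all real $t$, so the two slopes agree. Thus $z'\nabla f(u)$ does not depend on $u$, and $H(u)z=0$ for every $u$. ∎

## 4. Linear Programming and Two Classes of Fields

Farkas' lemma and the duality theorem of linear programming hold over $K$. Moreover, the $K$-points are dense in any polyhedron defined over $K$.

The field $K$ is **large** (Pop [10]) if every smooth curve over $K$ with a $K$-point has infinitely many $K$-points. It suffices to test plane curves [10; 11, Chapter 5]. That is, $K$ fails to be large exactly when some $W\in K[r,s]$ satisfies
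$$W(0,0)=0,\qquad W_s(0,0)\neq0,\qquad W\text{ has finitely many zeros in }K^2.\tag{4.1}$$
The reals, the real algebraic numbers and the totally real numbers are large. Number fields are not.

The second class of fields is defined by the following condition.

**(R)** Every polynomial in $K[t]$ that has exactly one real root has this root in $K$.

**Lemma 2.** Suppose $K$ satisfies (R). If a system of polynomial equations over $K$ has exactly one real solution $x$, then $x$ is a $K$-point.

*Proof.* By Tarski's transfer principle, $x$ is algebraic over $K$. Write $K(x)=K(\theta)$. A real root $\theta_1$ of the minimal polynomial of $\theta$ defines a $K$-embedding $K(\theta)\to\mathbb R$ with $\theta\mapsto\theta_1$. This embedding carries $x$ to a real solution, hence fixes $x$, and so $\theta_1=\theta$. By (R), $\theta\in K$. ∎

## 5. Programs over a Field and Their Duals

Let $f\in K[x_1,\dots,x_n]$ be convex, and let $A,b,p$ have entries in $K$. Consider

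$$\text{Problem P:}\qquad\text{minimize }\ \phi(x)=f(x)+p'x,$$
$$\text{Problem D:}\qquad\text{maximize }\ g(u,v)=f(u)-u'\nabla f(u)+b'v,$$

under one of the four pairs of constraints in [1, Section 7].

| Type | Problem P | Problem D |
|---|---|---|
| I | $Ax\ge b,\ x\ge0$ | $A'v-\nabla f(u)\le p,\ v\ge0$ |
| II | $Ax\ge b$ | $A'v-\nabla f(u)=p,\ v\ge0$ |
| III | $Ax=b,\ x\ge0$ | $A'v-\nabla f(u)\le p$ |
| IV | $Ax=b$ | $A'v-\nabla f(u)=p$ |

For feasible $x$ and $(u,v)$, each of the three terms on the right of
$$\phi(x)-g(u,v)=\big[f(x)-f(u)-(x-u)'\nabla f(u)\big]+x'\big[p+\nabla f(u)-A'v\big]+v'[Ax-b]\tag{5.1}$$
is non-negative.

A **$K$-solution** of either problem is a feasible $K$-point that is optimal among the feasible $K$-points. The direct part of Dorn's theorem carries over with his proof.

**Lemma 3.** If $x_0$ is a $K$-solution of P, then D has a $K$-solution $(x_0,v_0)$ with $g(x_0,v_0)=\phi(x_0)$.

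*Proof.* By density, $x_0$ is optimal among real points. It therefore minimizes $[p+\nabla f(x_0)]'x$ under the same constraints. Linear programming duality gives a $K$-point $v_0$ such that $(x_0,v_0)$ is feasible for D and $b'v_0=[p+\nabla f(x_0)]'x_0$. Then $g(x_0,v_0)=\phi(x_0)$, and (5.1) gives optimality. ∎

The **converse holds** for a program if, whenever D has a $K$-solution $(u_0,v_0)$, P has a $K$-solution $x_0$ with $\phi(x_0)=g(u_0,v_0)$. When this equality holds, the first term of (5.1) vanishes, so $\nabla f(x_0)=\nabla f(u_0)$. If $\nabla f$ is one-to-one, then $x_0=u_0$, which is Dorn's conclusion.

## 6. The Converse Theorem with a Nonsingular Hessian

**Theorem 1.** Let $(u_0,v_0)$ be a $K$-solution of D with $H(u_0)$ nonsingular. Suppose that either

(i) the program is of Type I or III, or

(ii) the program is of Type II or IV and $K$ is large.

Then $u_0$ solves P, and $\phi(u_0)=g(u_0,v_0)$.

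*Proof.* Put $y_0=\nabla f(u_0)$ and $H=H(u_0)$. Let $\Pi$ be the polyhedron of pairs $(y,v)$ obtained by writing $y$ for $\nabla f(u)$ in the constraints of D. Following Dorn, consider the linear program
$$\text{maximize }\ -u_0'y+b'v\quad\text{over }\Pi.\tag{6.1}$$
Its dual is to minimize $p'x$ subject to the constraints of P and $x=u_0$. Hence, if $(y_0,v_0)$ solves (6.1), then $u_0$ is feasible for P and $-u_0'y_0+b'v_0=p'u_0$. This says that $g(u_0,v_0)=\phi(u_0)$, and (5.1) completes the proof.

Suppose then that $(y_0,v_0)$ does not solve (6.1). There is a $K$-point $(y_0+\eta,\,v_0+w)$ of $\Pi$ with
$$-u_0'\eta+b'w>0.\tag{6.2}$$
The gradient of $f(u)-u'\nabla f(u)$ at $u_0$ is $-Hu_0$. So along any path $u(t)=u_0+tH^{-1}\zeta+O(t^2)$,
$$g(u(t),v_0+tw)=g(u_0,v_0)+t(-u_0'\zeta+b'w)+O(t^2).\tag{6.3}$$

(i) Obtain $\zeta$ by adding a small positive rational $\varepsilon$ to each component of $\eta$, so that (6.2) still holds for $\zeta$. Put $u(t)=u_0+tH^{-1}\zeta$. Then
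$$\nabla f(u(t))=y_0+t\zeta+O(t^2)\ge y_0+t\eta$$
for small $t>0$. For small rational $t>0$, the point $(u(t),v_0+tw)$ is therefore a feasible $K$-point. By (6.3) it is better than $(u_0,v_0)$, a contradiction.

(ii) For small $t$, the inverse function theorem gives a path $u(t)=u_0+tH^{-1}\eta+O(t^2)$ with $\nabla f(u(t))=y_0+t\eta$. By Lemma 1(ii), $u(t)$ is the only real solution of this equation. For small $t>0$ the point $(u(t),v_0+tw)$ is feasible and, by (6.3), better than $(u_0,v_0)$. It remains to find arbitrarily small positive $t\in K$ for which $u(t)$ is a $K$-point.

Given a small rational $\varepsilon>0$, consider the $n$ equations
$$(1+\tau^2)\,[\nabla f(u)-y_0]=\varepsilon\tau^2\eta$$
in the $n+1$ unknowns $(\tau,u)$. Where their Jacobian with respect to $u$ is nonsingular, they define a smooth curve over $K$. This curve contains $(0,u_0)$. Since $K$ is large, it has infinitely many $K$-points, and only $(0,u_0)$ has $\tau=0$. Any other gives
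$$t=\frac{\varepsilon\tau^2}{1+\tau^2}\in K,\qquad 0<t<\varepsilon,\qquad u(t)=u\in K^n .$$
This is again a contradiction. ∎

To show that largeness is necessary, a curve with finitely many points must be realized as the zero set of a partial derivative of a convex polynomial.

**Lemma 4.** Suppose $K$ is not large. There is a strongly convex $e\in K[r,s]$ such that $\nabla e(0,0)=0$ and the origin is the only zero of $e_s$ in $K^2$. For $K=\mathbb Q$ or $K=\mathbb Q(\pi)$ one may take
$$e(r,s)=(1+s+r)^4+(1+s-r)^4+2(1-s)^4+r^2.\tag{6.4}$$

*Proof.* After a linear change of variables, the polynomial in (4.1) has the form
$$W=s+\sum_{2\le i+j\le k}c_{ij}r^is^j,\qquad k\ge2.$$
Put $S=1+r^2+s^2$. For rational $0<\varepsilon\le1$,
$$\varepsilon^{-1}S^k\,W(\varepsilon r/S,\ \varepsilon s/S)=sS^{k-1}+\varepsilon E,\qquad E=\sum c_{ij}\,\varepsilon^{i+j-2}r^is^jS^{k-i-j}.\tag{6.5}$$
The polynomial $E$ has degree at most $2k-2$, has no terms of degree below two, and has coefficients bounded independently of $\varepsilon$. Define
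$$e(r,s)=\frac{S^k}{2k}+\varepsilon\int_0^sE(r,\sigma)\,d\sigma .$$
Then $e_s$ is the polynomial (6.5), and $\nabla e(0,0)=0$.

The Hessian of $S^k/2k$ is at least $S^{k-1}I$. The Hessian of the integral has entries of degree at most $2k-3$, so its norm is at most $CS^{k-1}$ with $C$ independent of $\varepsilon$. Thus $e$ is strongly convex for small $\varepsilon$.

The point $(\varepsilon r/S,\varepsilon s/S)$ always lies within distance $\varepsilon/2$ of the origin. For small $\varepsilon$, the origin is the only zero of $W$ in $K^2$ within that distance. Hence $e_s$ has no other zero in $K^2$.

For (6.4), put $X=1+s+r$, $Y=1+s-r$ and $Z=1-s$. Then
$$X+Y+2Z=4,\qquad e_s=4(X^3+Y^3-2Z^3).$$
By a theorem of Euler [12], every rational solution of $X^3+Y^3=2Z^3$ has $X=Y=Z$ or $X+Y=Z=0$. The same is true over $\mathbb Q(\pi)\cong\mathbb Q(t)$, because a curve of genus one admits no nonconstant rational map from a line. The second alternative contradicts $X+Y+2Z=4$, and the first gives $r=s=0$.

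Clearly $\nabla e(0,0)=0$. The second derivative of $e$ in the direction $(\alpha,\beta)$ is
$$12X^2(\beta+\alpha)^2+12Y^2(\beta-\alpha)^2+24Z^2\beta^2+2\alpha^2 .$$
One of $X,Y,Z$ is at least $1$, so this expression dominates one of three fixed positive definite forms. Hence $e$ is strongly convex. ∎

**Theorem 2.** Suppose $K$ is not large, and let $e$ be as in Lemma 4.

(i) The converse fails for the program of minimizing $e(r,s)$ subject to $r=1$ (Type IV), and also subject to $r\ge1$ (Type II).

(ii) Let $h_1,\dots,h_\ell\in K[x_1,\dots,x_m]$ have degree at most three. There is a strongly convex polynomial $f(x,r,s)$ over $K$, in $m+2\ell$ variables and of the same degree as $e$, with the following property. For every $b\in K^m$, the feasible $K$-points of the dual of
$$\text{minimize } f(x,r,s)\ \text{ subject to } x=b$$
are exactly
$$u=(\xi,0,0),\quad v=\nabla_xf(u),\qquad\text{where }\xi\in K^m,\ \ h_1(\xi)=\dots=h_\ell(\xi)=0 .$$

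*Proof.* (i) The dual constraints include $e_s(u)=0$ and $v=e_r(u)$. So $(u,v)=(0,0)$ is the only feasible $K$-point. It is therefore a $K$-solution, with value $e(0,0)$. But the origin is the unique minimizer of $e$, and it is not feasible for P.

(ii) Let $\sigma$ be the sum of the absolute values of all coefficients of the $h_j$, and let $M\ge3\sigma+1$ be an integer. Put $S=1+|x|^2+|r|^2$ and
$$f(x,r,s)=MS^2+\sum_{j}r_jh_j(x)+\sum_je(r_j,s_j).\tag{6.6}$$
In the variables $(x,r)$, the Hessian of $MS^2$ is at least $4MS\,I$. A monomial of degree at most four has a Hessian of norm at most $12S$. The first two terms of (6.6) together therefore have Hessian at least $4I$ in $(x,r)$. The last term is strongly convex in $(r,s)$. Hence $f$ is strongly convex.

The dual constraints are $v=\nabla_xf$, $\nabla_rf=0$ and $\nabla_sf=0$. Since $\partial f/\partial s_j=e_s(r_j,s_j)$, the last of these holds at a $K$-point exactly when $r=s=0$. At such a point,
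$$\frac{\partial f}{\partial r_j}=4MSr_j+h_j(x)+e_r(0,0)=h_j(x).$$
This proves (ii). ∎

## 7. The Semi-Definite Case

The quadratic theorem [2] needs no condition on the Hessian. The next theorem says when the same is true of all convex polynomials. It also says when the solvability part of Dorn's assumption is inherited by $K$.

**Theorem 3.** Fix any one of the four types. The following are equivalent.

(i) $K$ satisfies (R).

(ii) $\nabla f(K^n)=K^n$ for every $n$ and every strongly convex $f\in K[x_1,\dots,x_n]$.

(iii) The converse holds for every convex polynomial program of the given type over $K$.

The counterexamples come from the following lemma.

**Lemma 5.** Let $\mu\in K[t]$ be monic and irreducible, of degree greater than one, with exactly one real root $\theta$. There is a form $F\in K[r,s]$ of even degree whose Hessian is positive definite away from the origin, and such that $\mu(t)$ divides $F_s(1,t)$.

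*Proof.* The divisibility is a linear condition over $K$ on the coefficients of $F$. Positive definiteness on the unit circle is an open condition. By density it suffices to construct $F$ with real coefficients.

After the real substitution $s\mapsto s+\theta r$, it may be assumed that $\theta=0$. Then $\mu(t)=t\,\omega(t)$, where $\omega$ is positive on $\mathbb R$ and has even degree $\ell\ge2$. Put
$$G(t)=\mu(t)(1+t^2)^k,\qquad d=\ell+2k+2,\qquad F(r,s)=Mr^d+r^d\int_0^{s/r}G(t)\,dt .$$
Then $F$ is a form of degree $d$, and $F_s(1,t)=G(t)$. Moreover,
$$\frac{dG}{dt}=(1+t^2)^{k-1}\Big[(1+t^2)\frac{d\mu}{dt}+2k\,t^2\omega\Big].$$
The first term in brackets is positive near $t=0$. It has the same degree as $t^2\omega$, which is positive for $t\ne0$. So $dG/dt>0$ on $\mathbb R$ when $k$ is large, and then $F_{ss}>0$ wherever $r\neq0$.

Write $\mu=t^{\ell+1}+\alpha t^\ell+\beta t^{\ell-1}+\cdots$. At the point $(0,1)$,
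$$F_{rr}=\frac{2(\beta+k)}{d-2},\qquad F_{rs}=\alpha,\qquad F_{ss}=d-1 .$$
As $k\to\infty$, the first entry tends to $1$ and the last to infinity. Fix $k$ so large that $dG/dt>0$ and this matrix is positive definite.

For $M=0$, the Hessian is then positive definite on open arcs of the unit circle about $\pm(0,1)$. It remains so there for every $M\ge0$. On the rest of the circle, $|r|$ and $F_{ss}$ are bounded below by positive constants. The term $Mr^d$ changes only $F_{rr}$, which it increases by $Md(d-1)r^{d-2}$. So for large $M$ the Hessian is positive definite on the whole circle. ∎

*Proof of Theorem 3.* Suppose (i) holds. Then (ii) follows from Lemma 2.

To prove (iii), let $(u_0,v_0)$ be a $K$-solution of D. If P were infeasible, Farkas' lemma would give a $K$-point $w$ with $(u_0,v_0+w)$ feasible and $b'w>0$. So P is feasible, and by (5.1) it is bounded below. A convex polynomial that is bounded below on a nonempty polyhedron attains its infimum there [4]. Let $x^*$ be a real minimizer.

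Let $L$ be the affine hull of the face that has $x^*$ in its relative interior. Then $L$ is defined over $K$, and $x^*$ minimizes $\phi$ on $L$. Let $\psi$ be the restriction of $\phi$ to $L$, written in affine coordinates over $K$. By Lemma 1(ii), the minimizers of $\psi$ form the set $x^*+N$, where
$$N=\{z:\ z'\nabla\psi\equiv0\}$$
is a subspace defined over $K$.

On a complement of $N$ defined over $K$, the equation $\nabla\psi=0$ has exactly one real solution. By Lemma 2 this is a $K$-point. Hence $K$-points are dense in $x^*+N$, and one close to $x^*$ is a $K$-solution $x_0$ of P. By Lemma 3, $\phi(x_0)=g(u_0,v_0)$.

Now suppose (i) fails. Then there is a polynomial $\mu$ as in Lemma 5. Let $F$ be the corresponding form. The polynomial $F(1,t)$ is strongly convex, and its derivative vanishes only at $\theta\notin K$. So (ii) fails.

Consider minimizing $F$ subject to $r=1$ (Type IV) or $r\ge1$ (Type II). The real zeros of $F_s$ form the line $s=\theta r$, whose only $K$-point is the origin. So the only feasible $K$-point of D is $(0,0)$, with value $0$. Since $F>0$ on the feasible set of P, the converse fails.

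For Types III and I, substitute $(r,s)=x^+-x^-$ with $x^+,x^-\ge0$ in these two programs. The dual inequalities then come in opposite pairs and reduce to the same equations, with the same objective. So the converse fails again. ∎

## 8. Rational Programs

Hilbert's tenth problem over $K$ asks for an algorithm that decides whether a polynomial equation has a solution in $K$.

**Corollary.** Consider programs of Type IV with a strongly convex quartic objective.

(i) Over $\mathbb Q$, deciding whether D has a rational feasible point is polynomial-time equivalent to Hilbert's tenth problem over $\mathbb Q$.

(ii) Over $\mathbb Q(\pi)$, no algorithm decides whether D has a feasible point with components in that field.

*Proof.* Introducing variables for intermediate products turns any polynomial equation into a system of quadratic equations, in polynomial time. Apply Theorem 2(ii) with the quartic (6.4). In the other direction, the constraints of D are polynomial equations, and their squares may be added. This proves (i). For (ii), use the same reduction and Denef's theorem [13] that solvability in $\mathbb Q(t)$ of equations with coefficients in $\mathbb Z[t]$ is undecidable. ∎

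Hilbert's tenth problem over $\mathbb Q$ has been answered negatively in the recent preprints [14, 15]. Granting their results, the problem in (i) is undecidable. Nothing else in this paper depends on them.

The next theorem shows that the failure over $\mathbb Q$ is not confined to specially built functions.

**Theorem 4.** Let $f\in\mathbb Q[x_1,\dots,x_n]$ be convex, of degree $d$, with leading form $f_d$.

(i) If $\nabla f(x)=y$ has a rational solution for every rational $y$, then $d=2$.

(ii) Suppose that $n\ge2$, $d\ge4$, $(n,d)\neq(2,4)$, and $\nabla f_d$ has no complex zero other than the origin. Then there are $p,\eta\in\mathbb Q^n$ such that, for all but finitely many rational $\beta$, the converse over $\mathbb Q$ fails for the program of minimizing $f(x)+p'x$ subject to $\eta'x=\beta$.

*Proof.* (i) The image of $\nabla f$ is Zariski dense, so $H$ is nonsingular somewhere and $d\ge2$. By Lemma 1, $\nabla f$ is one-to-one and
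$$f(x)\ge c_1|x|^2-c_2\qquad\text{with }c_1>0.\tag{8.1}$$

Suppose $d\ge3$. The form $f_d$, being the limit of $f(tx)/t^d$, is convex and hence non-negative. By Lemma 1(ii) its zero set is $N=\{z:z'\nabla f_d\equiv0\}$, a proper rational subspace. Choose a rational $\eta\neq0$ orthogonal to $N$.

Let $x(t)$ be the minimizer of $f(x)-t\eta'x$, that is, the unique solution of $\nabla f(x)=t\eta$. This function is semialgebraic over $\mathbb Q$. For all large $t$, each of its components is therefore a root of a fixed irreducible polynomial in $\mathbb Q[t,X]$.

If that polynomial had degree at least two in $X$, Hilbert's irreducibility theorem [16] would give arbitrarily large integers $t$ at which it has no rational root. But $x(t)$ is rational at every integer. So $x(t)$ is a rational function of $t$ for large $t$.

From $f(x(t))\le f(0)+t\eta'x(t)$ and (8.1), it follows that $x(t)=O(t)$ and $f(x(t))=O(t^2)$. Being a rational function, $x(t)=tz+O(1)$ for some vector $z$. Since $d\ge3$, the bound on $f(x(t))$ forces $f_d(z)=0$. Thus $\eta'z=0$, and $\eta'x(t)$ is bounded.

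On the other hand, the minimizing property gives
$$\eta'x(t)\ge\eta'x-\frac{f(x)+c_2}{t}$$
for every fixed $x$. So $\eta'x(t)\to\infty$, a contradiction.

(ii) By the hypothesis on $f_d$, the map $\nabla f$ extends to a finite morphism of projective $n$-space given by forms of degree $d-1$. By Bertini's theorem, the inverse image of a general line is a smooth complete intersection of $n-1$ hypersurfaces of degree $d-1$. It is therefore an irreducible curve whose genus $\gamma$ satisfies
$$2\gamma-2=(d-1)^{n-1}\big[(n-1)(d-1)-n-1\big].$$
The right member is positive under the stated conditions, so $\gamma\ge2$.

The map sending $(u,\eta)$ to the line through $\nabla f(u)$ with direction $\eta$ is dominant. Hence some rational pair $(u_1,\eta)$ gives a general line. Take $p=-\nabla f(u_1)$. The constraint of D becomes
$$\nabla f(u)=\nabla f(u_1)+v\eta .$$
It has the rational solution $(u_1,0)$, and by Faltings' theorem [17] it has only finitely many. These do not depend on $\beta$, and for each $\beta$ one of them is a $\mathbb Q$-solution of D.

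Since $\nabla f$ is finite, $H$ is nonsingular somewhere, so $\nabla f$ is one-to-one on $\mathbb R^n$. The converse would therefore require $\eta'u=\beta$ at one of these finitely many points. ∎

## 9. Remarks

The classes of fields in the table of Section 1 are distinct. Theorems 2 and 3 show that (R) implies largeness. The totally real numbers are large but violate (R), as $t^3-2$ shows.

Condition (R) is also weaker than being real closed. Let $K$ be maximal among the fields of real algebraic numbers that omit $\sqrt2$. Every proper finite extension of $K$ inside $\mathbb R$ contains $\sqrt2$, and so has even degree. An irreducible polynomial with exactly one real root has odd degree, so $K$ satisfies (R).

In the proof of Theorem 3(iii), condition (R) is used only to solve $\nabla\psi=0$. For quadratic $f$ this equation is linear, which is why the quadratic theorem holds over every field. Theorem 4(i) shows that Dorn's assumption, read over $\mathbb Q$, admits no other convex polynomial.

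The Corollary has no primal counterpart. For a strongly convex rational program and a rational $t$, one can decide whether some rational feasible $x$ has $\phi(x)\le t$. It suffices to compute the unique algebraic minimizer, compare its value with $t$, and test it for rationality in case of equality.

Two questions are left open. One is whether quartics suffice in Theorem 2 for every field that is not large. The other is to list the individual rational polynomials for which the converse always holds. Theorem 4(ii) excludes a generic convex polynomial when $n\ge2$, $d\ge4$ and $(n,d)\ne(2,4)$.

## 10. Example

Take $K=\mathbb Q$ and the strongly convex quartic (6.4). Expanded, the program is
$$\text{minimize }\ e(r,s)=4+r^2+24s^2+12r^2(1+s)^2+2r^4+4s^4\quad\text{subject to }r=1 .$$
Here $e(1,s)=19+24s+36s^2+4s^4$. The minimum is about $15.047$, attained at the real root $s\approx-0.3257$ of the irreducible cubic $2s^3+9s+3$.

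With $u=(r,s)$, the constraints of the dual are
$$2s^3+6s+3r^2(1+s)=0,\qquad v=2r+24r(1+s)^2+8r^3 .$$
Over the reals this is a smooth curve, on which $g$ reaches the primal minimum at $r=1$. Its only rational point is $r=s=v=0$, where $g=4$. The rational dual is thus feasible and attains its maximum. Yet its solution violates the primal constraint, and the gap exceeds $11$.

Now impose instead $r\ge1$, $r\ge0$ and $s+1\ge0$. The primal solution is unchanged, but the program is of Type I in the variables $r$ and $s+1$. The dual equations become inequalities, and rational feasible points have values arbitrarily close to the primal minimum. None of them is optimal, since by Theorem 1(i) its $u$ would be the irrational primal solution.

## Bibliography

1. Dorn, W. S., A Duality Theorem for Convex Programs, Report NYO-2878 (1959); IBM J. Res. Develop. 4 (1960), 407–413.
2. Dorn, W. S., Duality in Quadratic Programming, Quart. Appl. Math. 18 (1960), 155–162.
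3. Mangasarian, O. L., Nonlinear Programming, McGraw-Hill (1969), Chapter 8.
4. Belousov, E. G., Klatte, D., A Frank–Wolfe Type Theorem for Convex Polynomial Programs, Comput. Optim. Appl. 22 (2002), 37–48.
5. Jeroslow, R. G., Asymptotic Linear Programming, Oper. Res. 21 (1973), 1128–1141.
6. Chih, T., Generalized Affine Programming & Duality Gap with Non-Division Rings, arXiv:1504.02501.
7. Bienstock, D., Del Pia, A., Hildebrand, R., Complexity, Exactness, and Rationality in Polynomial Optimization, arXiv:2011.08347.
8. Slot, L., Steurer, D., Wiedmer, M., Hesse's Redemption: Efficient Convex Polynomial Programming, arXiv:2511.03440.
9. Ahmadi, A. A., Chaudhry, A., Zhang, J., Higher-Order Newton Methods with Polynomial Work per Iteration, Adv. Math. 452 (2024), 109808.
10. Pop, F., Embedding Problems over Large Fields, Ann. of Math. 144 (1996), 1–34.
11. Jarden, M., Algebraic Patching, Springer (2011).
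12. Euler, L., Elements of Algebra (1770), Part II, Chapter XV.
13. Denef, J., The Diophantine Problem for Polynomial Rings and Fields of Rational Functions, Trans. Amer. Math. Soc. 242 (1978), 391–399.
14. OpenAI, Hilbert's Tenth Problem over the Rational Numbers, preprint, github.com/openai/math (2026).
15. Bhargava, M., Burungale, A., A Diophantine Definition of $\mathbb Z$ in $\mathbb Q$, arXiv:2611.16130.
16. Serre, J.-P., Lectures on the Mordell–Weil Theorem, Vieweg (1989), Chapter 9.
17. Faltings, G., Endlichkeitssätze für abelsche Varietäten über Zahlkörpern, Invent. Math. 73 (1983), 349–366.
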